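\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\DPS}{DPS}
\newcommand{\di}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sphs}{\mathcal{S}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\pos}{\mathcal{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Finite Convergence on the Product of Spheres Need Not Be Generic: Tensor Nuclear Norms and Separable States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

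\begin{abstract}
We study two moment problems on the product of spheres: computing the nuclear norm of a tensor, and computing how much white noise makes a quantum state separable. For the spectral norm of a generic tensor, the moment-SOS hierarchy is known to have finite convergence. We show that the analogous statement is false for both moment problems. In certain unbalanced formats of every order at least three, such as $9\times9\times81$, there is a nonempty open set of real tensors on which the error at order $k$ is at least a positive multiple of $k^{-4}$. In local dimensions at least five, there is a nonempty open set of bipartite states on which the error of the DPS hierarchy has exact order $k^{-2}$. Moreover, every sequence of semidefinite outer approximations, chosen independently of the input, fails to converge finitely at almost every point of these sets. The proofs rest on the fact that quaternionic determinants support an open piece of the boundary of the moment cone. In the other direction, we prove generic finite convergence when all moments of one even multidegree are prescribed and the objective has higher even degree in every factor.
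\end{abstract}

\section{Introduction}

A generalized moment problem on a compact set $\sphs$ can be written as
\begin{equation}\label{GMP}
\begin{aligned}
V(f,y)=\;&\inf\;\int_\sphs f\,\di\mu\\
&\text{s.t. }\int_\sphs p\,\di\mu=y(p)\ \text{ for all }p\in L,\qquad \mu\geq0,
\end{aligned}\tag{GMP}
\end{equation}
where $f$ is a polynomial, $L$ is a finite dimensional space of polynomials and $y\in L^*$. In this paper $\sphs$ is a product of real or complex unit spheres.

When $L$ consists of the constants, \eqref{GMP} amounts to minimizing $f$. Halaseh, Magron and Skomra \cite{HMS} proved that the moment-SOS hierarchy then has finite convergence for a generic multihomogeneous $f$. In particular, it computes the spectral norm of a generic real tensor in finitely many steps. Motivated by the separability problem for quantum states, they proposed to extend this result to moment problems \cite[Section 6]{HMS}. We show that the extension is false for two basic moment problems, and that no other semidefinite hierarchy can repair it.

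The first problem is dual to the one in \cite{HMS}. The \textit{nuclear norm} $\|A\|_*$ of a tensor is the norm whose unit ball is the convex hull of the rank one tensors of unit length. We write $\|A\|_k$ for its lower bound at order $k$ of the moment-SOS hierarchy. More generally, a \textit{semidefinite relaxation} of a convex set is a spectrahedral shadow containing it, that is, a linear image of the solution set of a linear matrix inequality of any size. A semidefinite relaxation $D$ of the unit ball gives the lower bound $\|A\|_D=\inf\{t>0\mid A\in tD\}$. Our main result is the following.

\begin{thm}\label{main}
Let $m\geq2$, let $n_1,\dots,n_m>4m$ and let $n_{m+1}\geq n_1\cdots n_m$. There is a nonempty open set $\mathcal U\subset\R^{n_1\times\dots\times n_{m+1}}$ with the following properties.
\begin{enumerate}
\item For each $A\in\mathcal U$ there is $c>0$ such that $\|A\|_*-\|A\|_k\geq ck^{-4}$ for all $k$.
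\item For each semidefinite relaxation $D$ of the unit ball, we have $\|A\|_D<\|A\|_*$ for all $A\in\mathcal U$ outside an algebraic hypersurface depending on $D$. Hence any sequence of semidefinite relaxations fails to have finite convergence at almost every $A\in\mathcal U$.
\end{enumerate}
The same holds for complex tensors, with $2m$ in place of $4m$, and in the space of real symmetric tensors of order $2d\geq4$ on $\R^n$, for $n>4d^2$.
\end{thm}

The smallest cases are the real format $9\times9\times81$, the complex format $5\times5\times25$, and symmetric tensors of order four on $\R^{17}$.

For the second problem, let $\rho$ be a state on $\C^{n_1}\otimes\C^{n_2}$, and let $r(\rho)$ be the least $t\in\R$ such that $\rho+tI$ lies in the cone of separable matrices. For entangled $\rho$, this is the random robustness of \cite{VT}, up to normalization. Replacing the separable cone by level $k$ of the DPS hierarchy \cite{DPS}, or by a semidefinite relaxation $D$, gives lower bounds $r_k(\rho)$ and $r_D(\rho)$.

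\begin{thm}\label{states}
Let $n_1,n_2\geq5$. There is a nonempty open set $\mathcal V$ of entangled states on $\C^{n_1}\otimes\C^{n_2}$ with the following properties.
\begin{enumerate}
\item For each $\rho\in\mathcal V$ there are $c,c'>0$ such that $ck^{-2}\leq r(\rho)-r_k(\rho)\leq c'k^{-2}$ for all $k$.
\item For each semidefinite relaxation $D$ of the separable cone, we have $r_D(\rho)<r(\rho)$ for all $\rho\in\mathcal V$ outside an algebraic hypersurface depending on $D$.
\end{enumerate}
\end{thm}

\begin{rmk}
In both theorems, $D$ is fixed before the input is chosen. The sets $\mathcal U$ and $\mathcal V$ have positive probability under any distribution with a positive density, but we do not estimate this probability.
\end{rmk}

There is also a case where the extension is true. To decompose a separable state, one minimizes an auxiliary objective of higher degree over its representing measures \cite{NieA,LN,DNY}. Let $\F\in\{\R,\C\}$, and let $\sphs$ be the product of the unit spheres of $\F^{n_1},\dots,\F^{n_m}$, where $n_i\geq2$. For positive integers $\bm d=(d_1,\dots,d_m)$, let $L_{\bm d}$ be the space of real valued polynomials in $\bm x=(\bm x_1,\dots,\bm x_m)$ such that
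\[
q(t_1\bm x_1,\dots,t_m\bm x_m)=|t_1|^{2d_1}\cdots|t_m|^{2d_m}q(\bm x)\quad\text{for all }t_i\in\F.
\]
Let $\mc_{\bm d}\subset L_{\bm d}^*$ be the cone of functionals that have a representing measure on $\sphs$. We call scalars of modulus one \textit{phases}. A function is \textit{invariant} if it is unchanged when any $\bm x_i$ is multiplied by a phase.

\begin{thm}\label{positive}
Suppose $e_i>d_i$ for all $i$, and set $L=L_{\bm d}$. For all $(f,y)\in L_{\bm e}\times\inte\mc_{\bm d}$ outside an algebraic hypersurface, the moment-SOS hierarchy for \eqref{GMP} has finite convergence. Modulo phases, the optimal measure is unique and has at most $\dim L$ atoms. On invariant polynomials of any given degree, every optimizer of the moment relaxation agrees with this measure once the order is high enough.
\end{thm}

Finite convergence was observed numerically for random bihomogeneous quartic objectives in \cite[Section 6]{HMS}. The case $\F=\C$, $\bm d=(1,1)$, $\bm e=(2,2)$ proves it for a generic separable state and a generic invariant objective.

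\subsection*{Related Works}

Generic finite convergence in polynomial optimization was proved by Nie \cite{NieO}, and for structured objectives on spheres in \cite{Huang,HMS}. Bounds on the order of convergence are given in \cite{HuangQ}. For moment problems, Huang, Nie and Yuan \cite{HNY} obtain finite convergence from optimality conditions on an optimal dual polynomial, and \cite{HMS2} studies dual attainment. Hierarchies for the nuclear norm appear in \cite{NieN,RS}, and \cite{NieN} gives sufficient conditions for finite convergence. The difficulty is that generic moments need not have a generic dual polynomial. In our examples, the dual polynomial has a highly degenerate zero that survives every small perturbation of the moments.

The closest negative results are those of Scheiderer \cite{SchS} and Fawzi \cite{Faw}. They show that cones of nonnegative forms and of separable matrices are, apart from small cases, not spectrahedral shadows. Thus each semidefinite relaxation is inexact somewhere. This leaves open whether a sequence of relaxations can be eventually exact at almost every input, as it is in \cite{HMS}. Proposition \ref{sdp} below is a form of their argument. The new ingredient is Theorem \ref{open}, which shows that their obstruction occurs along an open subset of the boundary.

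The simplest form that we use is the entanglement witness of Robertson, Breuer and Hall \cite{Rob,Bre,Hal}. It is known to be exposed \cite{CS} and not to be a sum of squares, see also \cite{GT}. The general relation between families of extreme points and boundary hypersurfaces of the dual convex set is studied in \cite{Sinn}.

The upper bound in Theorem \ref{states} is due to Navascu\'es, Owari and Plenio \cite{NOP}, see also \cite{FF}. The exponent in Theorem \ref{main} agrees with the general $O(k^{-4})$ upper bound for regular archimedean constraints in \cite{Blo}, which we do not use. Degree lower bounds by extremal inequalities for polynomials go back to Stengle \cite{Ste}.

\subsection*{Outline}

Section \ref{prelim} recalls moment cones, the hierarchies and the two applications. Section \ref{tools} constructs the open piece of the boundary and relates it to sums of squares. Theorems \ref{main} and \ref{states} are proved in Section \ref{failure}, and Theorem \ref{positive} in Section \ref{higher}. Section \ref{further} lists some remaining questions.

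\section{Preliminaries}\label{prelim}

\subsection{Moment Cones}

Polynomials, gradients and tangent spaces refer to real coordinates, also when $\F=\C$. We use standard facts about semialgebraic sets from \cite{BCR}.

Fix $\bm d$ and write $L=L_{\bm d}$ and $\mc=\mc_{\bm d}$. Elements of $L$ are determined by their restrictions to $\sphs$, and in this sense $1\in L$. The cone $\mc$ is generated by the evaluations $\delta_{\bm x}$ with $\bm x\in\sphs$. It is closed and semialgebraic, and has nonempty interior. Its dual is the cone $\pos$ of nonnegative forms in $L$.

The group $G=\prod_i\mathrm{GL}_{n_i}(\F)$ acts on $L$ by substitution and preserves $\pos$. For $Y$ in its Lie algebra $\mathfrak g=\bigoplus_i\F^{n_i\times n_i}$ and $q\in L$, we set
\[
(Y\cdot q)(\bm x)=\nabla q(\bm x)^TY\bm x,
\]
which is again an element of $L$.

\subsection{The Moment-SOS Hierarchy}

Let $\Sigma_k$ be the cone of functions on $\sphs$ that are sums of squares of polynomials of degree at most $k$. The relaxations of \eqref{GMP} at order $k$ are
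\[
\sup\{y(p)\mid p\in L,\ f-p\in\Sigma_k\}\;\leq\;\inf\{\Lambda(f)\mid \Lambda|_L=y,\ \Lambda\geq0\text{ on }\Sigma_k\}.
\]
Here $2k$ is at least the degree of the data, and $\Lambda$ is a linear functional on the polynomial functions of degree at most $2k$. Both values are at most $V(f,y)$. The hierarchy has \textit{finite convergence} if they equal $V(f,y)$ for some $k$. The constant $1$ is interior to $\Sigma_k$, because the squares of an orthonormal basis for the uniform measure sum to a constant. So for $f=1$ the two values agree, by Slater's condition.

\begin{thm}[\cite{SchC,Mar}]\label{hessian}
Let $X$ be a compact, irreducible and nonsingular real algebraic set. Suppose the polynomial $q$ is nonnegative on $X$ and has finitely many zeros there, at each of which its Hessian on $X$ is positive definite. Then $q$ is a sum of squares of polynomial functions on $X$.
\end{thm}

Let $\sphs_\C$ be the set of complex solutions of the real equations of $\sphs$. For each bounded set $\mathcal N\subset\sphs_\C$ there is $a>1$ such that
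\begin{equation}\label{growth}
\sup_{\mathcal N}\|h\|\leq a^k\max_\sphs\|h\|
\end{equation}
for every polynomial map $h$ of degree at most $k$, with any number of components. Indeed, each complex point of a sphere lies on a complexified great circle. A trigonometric polynomial of degree $k$ that is bounded by $1$ on $\R$ is bounded by $e^{k|\operatorname{Im}\theta|}$ at $\theta\in\C$. It remains to apply this to one factor at a time.

\subsection{Application to Tensors and Quantum States}\label{apps}

Set $N=n_1\cdots n_m$ and $\xi=\xi(\bm x)=\bm x_1\otimes\dots\otimes\bm x_m\in\F^N$. For $\bm d=\bm1=(1,\dots,1)$, the space $L$ consists of the forms $\xi^*W\xi$ with $W$ self-adjoint. We identify $\delta_{\bm x}$ with $\xi\xi^*$, so that $\sigma(\xi^*W\xi)=\tr(\sigma W)$ for $\sigma\in L^*$. Then $\mc$ is the cone of \textit{separable} matrices.

We write a tensor of format $n_1\times\dots\times n_{m+1}$ as a matrix in $\F^{n_{m+1}\times N}$, and set $\langle A,B\rangle=\operatorname{Re}\tr(B^*A)$. Let $\mathbb S$ be the unit sphere of $\F^{n_{m+1}}$. The rank one tensors of unit length are the matrices $z\xi(\bm x)^*$ with $(\bm x,z)\in\sphs\times\mathbb S$. The nuclear norm is the value of \eqref{GMP} on $\sphs\times\mathbb S$ with $f=1$ and prescribed multilinear moments. By duality,
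\begin{align*}
\|A\|_*&=\max\{\langle A,B\rangle\mid 1-\operatorname{Re}z^*B\xi\geq0\text{ on }\sphs\times\mathbb S\},\\
\|A\|_k&=\sup\{\langle A,B\rangle\mid 1-\operatorname{Re}z^*B\xi\in\Sigma_k\}.
\end{align*}
A maximizer in the first line is called a \textit{norming tensor} of $A$.

A real symmetric tensor of order $2d$ is an element $A\in L^*$, for $m=1$ and $\bm d=(d)$. The unit ball is the convex hull of the points $\pm\delta_{\bm x}$, see \cite{FL,NieN}. Hence
\begin{equation}\label{symm}
\begin{aligned}
\|A\|_*&=\min\{A_+(1)+A_-(1)\mid A=A_+-A_-,\ A_\pm\in\mc\}\\
&=\max\{A(p)\mid 1\pm p\in\pos\}.
\end{aligned}
\end{equation}
The bound $\|A\|_k$ is obtained by requiring $1\pm p\in\Sigma_k$.

Finally, let $\F=\C$ and $\bm d=(1,1)$. The closed cone $\DPS_k\supset\mc$ consists of the matrices that have a positive semidefinite extension to $\C^{n_1}\otimes\operatorname{Sym}^k\C^{n_2}$ whose partial transposes are all positive semidefinite. We need two facts about its dual cone.

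\begin{thm}[\cite{DPS,NOP,FF}]\label{dps}
If $q\in\DPS_k^*$, then $\|\bm x_2\|^{2k-2}q$ is a sum of squares of real polynomials. For each $q\in\pos$ there is $b>0$ such that $q+bk^{-2}\in\DPS_k^*$ for all $k$.
\end{thm}

\section{Quaternionic Determinants and the Moment Cone}\label{tools}

\subsection{Basic Properties of the Study Determinant}

Let $J$ be the block diagonal $2d\times2d$ matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $u=(u_1,\dots,u_d)\in(\C^{2d})^d$, set
\[
M(u)=\big(u_1\ \ J\bar u_1\ \ \cdots\ \ u_d\ \ J\bar u_d\big),\qquad \Delta_d(u)=\det M(u).
\]
The matrices $M(u)$ are the complex representations of the quaternionic $d\times d$ matrices, and $\Delta_d$ is the \textit{Study determinant}. It is real and nonnegative, and vanishes exactly when the quaternionic matrix is singular \cite{Asl}. The matrices $M(u)$ form a real subspace $\mathcal H$ with $\C^{2d\times2d}=\mathcal H\oplus i\mathcal H$. Thus every polynomial in the real coordinates of $u$ extends uniquely to a polynomial in the entries of a complex $2d\times2d$ matrix. Let $\mathcal I$ be the ideal generated by the minors of size $2d-1$.

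\begin{lem}\label{study}
Let $d\geq2$.
\begin{enumerate}
\item A polynomial vanishing on $\{u\mid\Delta_d(u)=0\}$ belongs to $\mathcal I$.
\item The form $\Delta_d$ is not a sum of squares.
\item A form of degree at most $2d$ that vanishes together with its gradient on this set is a scalar multiple of $\Delta_d$.
\end{enumerate}
\end{lem}
\begin{proof}
The polynomial in (1) vanishes on all products of a quaternionic $d\times(d-1)$ matrix and a quaternionic $(d-1)\times d$ matrix. Complexifying this identity, we see that it vanishes on all complex matrices of rank at most $2d-2$. The ideal $\mathcal I$ is prime \cite{BV}, which gives (1). If $\Delta_d=\sum h_j^2$, then each $h_j$ has degree at most $d<2d-1$ and lies in $\mathcal I$, so it is zero. This gives (2).

Let $q$ be as in (3). Its partial derivatives lie in $\mathcal I$, so $q=0$ if $\deg q<2d$. If $\deg q=2d$, they are linear combinations of minors. Suppose a monomial of $q$ had two factors, possibly equal, from the same column. Differentiating with respect to a third factor would give a monomial that occurs in no minor. So $q$ is linear in each column. The condition that $q$ and its derivatives lie in $\mathcal I$ is preserved by column operations. Hence $q$ is still linear in each column after one column is added to another. This forces $q$ to vanish when two columns are equal, so $q$ is a multiple of the determinant.
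\end{proof}

For the rest of this section we work under the following assumption.

\begin{assump}\label{size}
We have $d=d_1+\dots+d_m\geq2$. Either $\F=\R$ and $n_i\geq4dd_i$ for all $i$, or $\F=\C$, $\bm d=\bm1$ and $n_i\geq2d$ for all $i$.
\end{assump}

\begin{defn}
A \textit{Study form} is a form $Q=\Delta_d\circ\varphi$, where $\varphi(\bm x)=(\varphi_1\bm x_1,\dots,\varphi_m\bm x_m)$ and each $\varphi_i:\F^{n_i}\to(\C^{2d})^{d_i}$ is $\F$-linear and surjective. We write $Z(Q)$ for its zero set in $\sphs$.
\end{defn}

Study forms exist by Assumption \ref{size}. They belong to $\pos$, and the group $G$ permutes them. The next lemma says that every form in $L$ vanishing on $Z(Q)$ is tangent to the orbit of $Q$.

\begin{lem}\label{rigid}
Let $Q$ be a Study form, and let $q\in L$ vanish on $Z(Q)$.
\begin{enumerate}
\item We have $q=Y\cdot Q$ for some $Y\in\mathfrak g$.
\item If also $\nabla q=0$ on $Z(Q)$, then $q\in\R Q$.
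\end{enumerate}
\end{lem}
\begin{proof}
By multihomogeneity, the hypotheses extend to all zeros of $Q$ in $\prod_i\F^{n_i}$. Here we use that $q$ and $\nabla q$ vanish whenever some $\bm x_i=0$. Complete $u=\varphi(\bm x)$ to real linear coordinates $(u,w)$, and write $q=\sum_\alpha w^\alpha q_\alpha(u)$. Each $q_\alpha$ vanishes on the zero set of $\Delta_d$. In case (2), so does its gradient, and Lemma \ref{study}(3) gives the claim.

For (1), Lemma \ref{study}(1) gives
\[
q(\bm x)=\sum_{a,b}\psi_{ab}(\bm x)\,\operatorname{cof}_{ab}M(\varphi(\bm x)),
\]
where $\operatorname{cof}_{ab}$ denotes a cofactor. Taking multihomogeneous parts, we may assume that $\psi_{ab}$ is a complex valued, real linear function of the block $\bm x_i$ on which column $b$ depends. The right hand side is the derivative of the determinant at $M(\varphi(\bm x))$ in the direction $\psi(\bm x)$. This derivative is real on $\mathcal H$ and imaginary on $i\mathcal H$. Since $q$ is real, we may replace $\psi$ by its component in $\mathcal H$, an operation that acts on each pair of columns separately. As the $\varphi_i$ are surjective, we get $\psi(\bm x)=M(\varphi(Y\bm x))$ for a real linear, block diagonal map $Y$. Thus $q=Y\cdot Q$.

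If $\F=\C$, then $q$ and $Q$ are invariant. We may therefore average $Y$ under conjugation by phases, which makes it complex linear.
\end{proof}

\subsection{An Open Piece of the Boundary}

Let $F(Q)$ be the cone generated by the $\delta_{\bm x}$ with $\bm x\in Z(Q)$. It is the face of $\mc$ exposed by $Q$. Define
\[
\Omega=\bigcup_{Q\text{ a Study form}}\operatorname{relint}F(Q)\;\subset\;\partial\mc.
\]
If $\sigma\in\operatorname{relint}F(Q)$, there is $\kappa>0$ such that $\sigma-\kappa\delta_{\bm x}\in F(Q)$ for all $\bm x\in Z(Q)$. So every $q\in L$ that is nonnegative on $Z(Q)$ satisfies
\begin{equation}\label{relint}
0\leq\kappa\,q(\bm x)\leq\sigma(q)\quad\text{for all }\bm x\in Z(Q).
\end{equation}

\begin{thm}\label{open}
The set $\Omega$ is a nonempty open subset of $\partial\mc$. If $\sigma\in\operatorname{relint}F(Q)$, then the only $q\in\pos$ with $\sigma(q)=0$ are the nonnegative multiples of $Q$.
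\end{thm}
\begin{proof}
By \eqref{relint}, such a $q$ vanishes on $Z(Q)$. Since $q$ is nonnegative, so does its gradient. Lemma \ref{rigid}(2) gives the second claim.

For the first claim, consider the smooth map
\[
\Psi:G\times\operatorname{relint}F(Q)\longrightarrow L^*,\qquad \Psi(g,\tau)(q)=\tau(q\circ g).
\]
We have $\Psi(g,\tau)\in\operatorname{relint}F(Q\circ g^{-1})\subset\Omega$. We compute the rank of $\Psi$ at $(1,\sigma)$. Suppose $q\in L$ is annihilated by the image of the differential. Varying $\tau$ shows that $q$ vanishes on $Z(Q)$, and varying $g$ shows that $\sigma(Y\cdot q)=0$ for all $Y\in\mathfrak g$. By Lemma \ref{rigid}(1), we can choose $Y$ with $q=Y\cdot Q$. At $\bm x\in Z(Q)$ we have $\nabla Q(\bm x)=0$ and $\nabla^2Q(\bm x)\succeq0$, so
\[
\nabla q(\bm x)=\nabla^2Q(\bm x)\,Y\bm x,\qquad (Y\cdot q)(\bm x)=(Y\bm x)^T\,\nabla^2Q(\bm x)\,Y\bm x\geq0.
\]
Since $\sigma(Y\cdot q)=0$, the second expression vanishes on $Z(Q)$ by \eqref{relint}. The Hessian is positive semidefinite, so the first expression vanishes too. Lemma \ref{rigid}(2) now gives $q\in\R Q$.

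Thus the rank is at least $\dim L-1$, and $\Psi$ is injective on a small submanifold of this dimension through $(1,\sigma)$. The boundary $\partial\mc$ is a topological manifold of the same dimension. By invariance of domain, $\Psi$ maps each neighbourhood of $(1,\sigma)$ onto a neighbourhood of $\sigma$ in $\partial\mc$.
\end{proof}

For the rates we need a quantitative version of the second claim.

\begin{lem}\label{stable}
Let $\sigma\in\operatorname{relint}F(Q)$. Let $q$ run through a sequence in $\pos$ that is bounded and bounded away from zero, and suppose $\varepsilon=\sigma(q)\to0$. Then
\[
q=s\,Q\circ g+O(\varepsilon),
\]
where $g\to1$ in $G$, and $s>0$ is bounded and bounded away from zero.
\end{lem}
\begin{proof}
By \eqref{relint}, $q=O(\varepsilon)$ on $Z(Q)$. As $L$ is finite dimensional, $q=q_1+O(\varepsilon)$ for some $q_1\in L$ vanishing on $Z(Q)$. On a fixed neighbourhood of $\sphs$, the form $q_1$ has bounded second derivatives and is at least $-O(\varepsilon)$. Hence $\nabla q_1=O(\sqrt\varepsilon)$ on $Z(Q)$. By both parts of Lemma \ref{rigid} and finite dimensionality,
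\[
q_1=sQ+Y\cdot Q\quad\text{with}\quad Y=O(\sqrt\varepsilon).
\]
The assumptions on $q$ give the claims about $s$ for small $\varepsilon$. Take $g=\exp(Y/s)$.
\end{proof}

\subsection{Bridge to Sums of Squares}

In this subsection, the inequalities on the $n_i$ in Assumption \ref{size} are strict. We call a function on a manifold \textit{obstructed} at a point if it is not a sum of squares of smooth functions on any neighbourhood of that point.

\begin{lem}\label{bad}
For each Study form $Q$ there is $\bm x^0\in\sphs$ such that
\[
Q(\bm x^0+v)=Q_4(v)+O(\|v\|^5)\quad\text{as }v\to0\text{ in }T_{\bm x^0}\sphs,
\]
where $Q_4$ is a quartic form that is not a sum of squares. In particular, $Q|_\sphs$ is obstructed at $\bm x^0$.
\end{lem}
\begin{proof}
Each $\varphi_i$ has a nonzero kernel. So there is a point with all blocks nonzero at which $M\circ\varphi$ equals $\operatorname{diag}(I_{2d-4},0)$. Normalize its blocks to obtain $\bm x^0$. The expansion holds with $Q_4(v)$ a positive multiple of the determinant of the lower right $4\times4$ block of $M(\varphi(v))$. This block vanishes on the normal directions $(0,\dots,\bm x_i^0,\dots,0)$. Thus $Q_4$ is a positive multiple of $\Delta_2$ composed with a surjective linear map on $T_{\bm x^0}\sphs$, and Lemma \ref{study}(2) applies.

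If $Q=\sum h_j^2$ near $\bm x^0$ with smooth $h_j$, then each $h_j$ vanishes to order two. The squares of their quadratic Taylor terms would sum to $Q_4$.
\end{proof}

The next proposition follows the method of \cite{SchS,Faw}. Let $X$ be a product of spheres, and let $K$ be the product of the corresponding orthogonal or unitary groups. Let $\nu:X\to E$ be an equivariant polynomial map to a finite dimensional real representation of $K$.

\begin{prop}\label{sdp}
Let $\mathcal B\supset\nu(X)$ be a $K$-invariant convex set, and let $b\in\mathcal B$. Suppose the affine functions that are nonnegative on $\mathcal B$ and zero at $b$ are the nonnegative multiples of one function $\ell$. Suppose also that $\ell\circ\nu$ is obstructed at some $x^0\in X$. Then for every semidefinite relaxation $D$ of $\mathcal B$, there are $g\in K$ arbitrarily close to $1$ with $gb\in\inte D$.
\end{prop}
\begin{proof}
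Write $D=\pi(\{w\mid S(w)\succeq0\})$, with $\pi$ linear and $S$ affine. Restrict $w$ to the affine hull of the solution set, and remove the common kernel of the matrices $S(w)$. The inequality is then strictly feasible. By semidefinite duality, every affine function $\ell'\geq0$ on $D$ satisfies
\[
\ell'(\pi w)=c+\tr\big(S(w)RR^T\big)
\]
for some $c\geq0$ and some matrix $R$. Choose a semialgebraic map $w$ on $X$ with $S(w(x))\succeq0$ and $\pi w(x)=\nu(x)$. The map $T(x)=S(w(x))^{1/2}$ is semialgebraic, so it is smooth on a dense open set $X_D\subset X$. With the Frobenius norm, we have
\[
\ell'(\nu(x))=c+\|T(x)R\|^2.
\]
Hence $\ell'\circ\nu$ is not obstructed at any point of $X_D$.

Since $K$ acts transitively on $X$, there are $g$ arbitrarily close to $1$ with $gx^0\in X_D$. Suppose $gb\notin\inte D$. Then a nonzero affine function $\ell'\geq0$ on $D$ vanishes at $gb$. By hypothesis, $\ell'$ is a positive multiple of $\ell\circ g^{-1}$. So $\ell'\circ\nu$ is obstructed at $gx^0$, a contradiction.
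\end{proof}

To obtain rates, we combine Lemma \ref{bad} with a Bernstein type inequality.

\begin{lem}\label{bern}
Fix an integer $j\geq1$ and constants $\eta>0$, $a>1$. Let $k\geq1/\eta$, and let $h$ be a holomorphic map from the tube $\{v\in\C^n\mid\|\operatorname{Im}v\|\leq\eta\}$ to $\C^l$. Suppose that $\|h\|\leq a^k$ on the tube, and that $\|h(v)\|\leq a(\|v\|+1/k)^j$ for real $v$. Then the Taylor polynomial $\hat h$ of degree $j$ at the origin satisfies
\[
\|h(v)-\hat h(v)\|\leq a'k\|v\|^{j+1}\quad\text{for real $v$ with }\|v\|\leq\tfrac1{2k},
\]
where $a'$ depends only on $j$, $\eta$ and $a$.
\end{lem}
\begin{proof}
Fix unit vectors $v\in\R^n$ and $w\in\C^l$. The function $w^*h(\zeta v)/(\zeta+i/k)^j$ is holomorphic and bounded on the strip $0\leq\operatorname{Im}\zeta\leq\eta$. Its modulus is at most $2^ja$ on the lower edge and at most $a^k\eta^{-j}$ on the upper edge. By the three lines theorem, it is bounded for $0\leq\operatorname{Im}\zeta\leq1/k$ by a constant depending only on $j,\eta,a$. The lower half plane is treated in the same way, using $\zeta-i/k$. Thus $\|h(\zeta v)\|=O(k^{-j})$ on the disc $|\zeta|\leq1/k$, and Cauchy's estimates give the claim.
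\end{proof}

\begin{prop}\label{gap}
Fix $\sigma\in\Omega$, a neighbourhood $\mathcal N$ of $\sphs$ in $\sphs_\C$, and $a>1$. There is $c>0$ such that the following hold for all $k\geq1$ and all $q\in\pos$ with $1/a\leq\max_\sphs q\leq a$.
\begin{enumerate}
\item Suppose $q=\|h\|^2$ on $\sphs$, where $h$ is holomorphic on $\mathcal N$, real on $\sphs$, and bounded in norm by $a^k$ on $\mathcal N$. Then $\sigma(q)\geq ck^{-4}$.
\item Suppose $\bm d=(1,1)$ and $q=\|H(\bm x_2)\bm x_1\|^2$ on $\sphs$, where $H$ is a real polynomial matrix of degree at most $k$ acting on the real coordinates of $\bm x_1$. Then $\sigma(q)\geq ck^{-2}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\sigma\in\operatorname{relint}F(Q)$. If (1) fails, there is a sequence of admissible pairs $(q,k)$ with $k^4\sigma(q)\to0$. The hypothesis is preserved when $k$ increases, so we may assume $k\to\infty$. By Lemma \ref{stable}, along a subsequence,
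\[
q=s\,Q\circ g+o(k^{-4}),\qquad g\to1,\quad s\to s_0>0.
\]
Take $\bm x^0$ from Lemma \ref{bad}. For $v\in T_{\bm x^0}\sphs$, let $\bm x(v)\in\sphs$ be obtained by normalizing each block of $g^{-1}(\bm x^0+v)$. For $g$ close to $1$, these blocks have length at least $1/2$. So the formula $w\mapsto w/\sqrt{w^Tw}$ extends $\bm x(v)$ to a holomorphic map from a fixed tube into $\mathcal N$.

For real $v$, the function $Q(g\bm x(v))$ is bounded, and it is $O(\|v\|^4)$ near the origin. Thus $h_1(v)=h(\bm x(v))$ satisfies the hypotheses of Lemma \ref{bern} with $j=2$ and constants independent of $k$. Fix $0<\theta<1/2$. Uniformly for $\|v\|\leq1$, we have
\[
(k/\theta)^4\|h_1(\theta v/k)\|^2\longrightarrow s_0Q_4(v),\qquad (k/\theta)^2\|(h_1-\hat h_1)(\theta v/k)\|\leq a'\theta.
\]
For large $k$, the polynomial $(k/\theta)^4\|\hat h_1(\theta v/k)\|^2$ is therefore within $O(\theta)$ of $s_0Q_4$ on the unit ball. It is a sum of squares of degree at most four, and such polynomials form a closed cone. Letting $\theta\to0$ shows that $Q_4$ is a sum of squares, a contradiction.

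If (2) fails, we get in the same way $q=s\,Q\circ g+o(k^{-2})$. This time we rescale only the second block. Choose a unit vector $\bm x_2^0\in\ker\varphi_2$. For $v$ tangent to the sphere at $\bm x_2^0$, let $\bm x_2(v)$ be the normalization of $g_2^{-1}(\bm x_2^0+v)$, and set $H_1(v)=H(\bm x_2(v))$. Note that $Q(\bm x_1,\bm x_2^0+v)=Q(\bm x_1,v)$. Summing $q$ over a real orthonormal basis for $\bm x_1$ shows that $H$ is uniformly bounded on the sphere, and that $\|H_1(v)\|^2=O(\|v\|^2+k^{-2})$ in the Frobenius norm. By \eqref{growth}, Lemma \ref{bern} applies with $j=1$.

Thus, for large $k$, the sum of squares $(k/\theta)^2\|\hat H_1(\theta v/k)\bm x_1\|^2$ is within $O(\theta)$ of $s_0Q(\bm x_1,v)$ for $\|\bm x_1\|,\|v\|\leq1$. Its degree is at most four, so $Q(\bm x_1,v)$ is a sum of squares. The map $(\bm x_1,v)\mapsto(\varphi_1\bm x_1,\varphi_2v)$ is surjective, so this contradicts Lemma \ref{study}(2).
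\end{proof}

\section{Failure of Finite Convergence on the Product of Spheres}\label{failure}

The hypotheses of Theorems \ref{main} and \ref{states} give the strict form of Assumption \ref{size}, with $\bm d=\bm1$ except in the symmetric case. For $\bm d=\bm1$, every $\sigma\in\Omega$ is a positive definite matrix. Indeed, if $w^*\sigma w=0$ with $w\neq0$, then by Theorem \ref{open} the sum of squares $|w^*\xi|^2$ is a positive multiple of a Study form. This contradicts Lemma \ref{study}(2).

We also use the following observation. If a semialgebraic set has no interior point in an open set $\mathcal U$, then its intersection with $\mathcal U$ lies in its boundary, and hence in an algebraic hypersurface.

\subsection{The Nuclear Norm}

For $B\in\F^{n_{m+1}\times N}$, let $q_B\in L_{\bm1}$ be the form that equals $1-\|B\xi\|^2$ on $\sphs$. Then $B$ lies in the dual unit ball if and only if $q_B\in\pos$. Define
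\[
\mathcal U=\{B\sigma\mid\sigma\in\Omega,\ B\text{ injective},\ q_B\in\pos\setminus\{0\},\ \sigma(q_B)=0\}.
\]

\begin{lem}\label{U}
The set $\mathcal U$ is nonempty and open. If $A=B\sigma$ is as in its definition, then $\|A\|_*=\tr\sigma$, and $B$ is the only norming tensor of $A$.
\end{lem}
\begin{proof}
Take a Study form $Q=\xi^*W\xi$ and $\sigma\in\operatorname{relint}F(Q)$. For small $s>0$, the matrix $I-sW$ is positive definite. Since $n_{m+1}\geq N$, it equals $B^*B$ for an injective $B$. Then $q_B=sQ$, so $\mathcal U$ is nonempty.

Now let $A=B\sigma\in\mathcal U$, and write $\sigma=\sum_j\lambda_j\xi_j\xi_j^*$ with $\lambda_j>0$ and unit product vectors $\xi_j$. From $\sigma(q_B)=0$ we get $\|B\xi_j\|=1$. Therefore
\[
\|A\|_*\leq\sum_j\lambda_j=\langle A,B\rangle\leq\|A\|_*.
\]
Any norming tensor $B'$ must satisfy $B'\xi_j=B\xi_j$ for all $j$. The $\xi_j$ span $\F^N$ because $\sigma$ is positive definite, so $B'=B$.

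To prove openness, let $A'\to A$. Choose a norming tensor $B'$ of $A'$, and a decomposition $A'=\sum_j\lambda_j'z_j'\xi_j'^*$ into unit rank one tensors with $\lambda_j'>0$ and $\sum_j\lambda_j'=\|A'\|_*$. Then $z_j'=B'\xi_j'$. Setting $\sigma'=\sum_j\lambda_j'\xi_j'\xi_j'^*\in\mc$, we obtain
\[
A'=B'\sigma',\qquad\sigma'(q_{B'})=0.
\]
By compactness and uniqueness, $B'\to B$. So eventually $B'$ is injective and $q_{B'}\neq0$. It follows that $\sigma'\in\partial\mc$ and that $\sigma'=(B'^*B')^{-1}B'^*A'\to\sigma$. By Theorem \ref{open}, eventually $\sigma'\in\Omega$, and then $A'\in\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first treat real and complex tensors without symmetry. Let $A=B\sigma\in\mathcal U$. By Theorem \ref{open}, $q_B$ is a positive multiple of a Study form. For injective $B'$, set $z_{B'}(\bm x)=B'\xi/\|B'\xi\|$. On $\sphs$ we have
\begin{equation}\label{subst}
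q_{B'}=(1+\|B'\xi\|)\big(1-\operatorname{Re}z_{B'}^*B'\xi\big).
\end{equation}

For (1), suppose that $1-\operatorname{Re}z^*B'\xi=\|h(\bm x,z)\|^2$ on $\sphs\times\mathbb S$, with $\deg h\leq k$. Then $B'$ lies in the dual unit ball and $\|h\|^2\leq2$ on $\sphs\times\mathbb S$. Fix a small neighbourhood of $B$. If $B'$ lies outside it, then $\|A\|_*-\langle A,B'\rangle$ is bounded below by a positive constant, by Lemma \ref{U} and compactness. If $B'$ lies inside it, then $q_{B'}$ is bounded and bounded away from zero in $L$, and \eqref{subst} gives
\[
q_{B'}=\|\tilde h\|^2,\qquad \tilde h(\bm x)=(1+\|B'\xi\|)^{1/2}\,h(\bm x,z_{B'}(\bm x)).
\]
Since $B$ is injective, the square roots extend holomorphically to a bounded neighbourhood of $\sphs$ in $\sphs_\C$ that does not depend on $B'$, and on which $z_{B'}$ is uniformly bounded. By \eqref{growth}, we have $\|\tilde h\|\leq a^k$ there, for a fixed $a$. With the notation of Lemma \ref{U}, Proposition \ref{gap}(1) gives
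\[
\|A\|_*-\langle A,B'\rangle\geq\sum_j\lambda_j(1-\|B'\xi_j\|)\geq\tfrac12\sigma(q_{B'})\geq\tfrac c2k^{-4}.
\]

For (2), Lemma \ref{bad} and \eqref{subst} show that $1-\operatorname{Re}z^*B\xi$ is obstructed at $(\bm x^0,z_B(\bm x^0))$. Apply Proposition \ref{sdp} to the unit ball, with $\nu(\bm x,z)=z\xi^*$, $b=A/\|A\|_*$ and $\ell=1-\langle\cdot,B\rangle$. It gives tensors $gA$ arbitrarily close to $A$ with $\|gA\|_D<\|gA\|_*$. So the semialgebraic set on which $\|\cdot\|_D=\|\cdot\|_*$ has no interior point in $\mathcal U$. This proves (2), since a countable union of hypersurfaces has measure zero.

We turn to symmetric tensors. Fix $\sigma\in\Omega$, and let $\mathcal U$ be the intersection of a small open ball around $\sigma$ with the complement of $\mc$. For $A\in\mathcal U$, choose an optimal decomposition $A=A_+-A_-$ in \eqref{symm}. Then $A_-\neq0$, and $2A_-(1)=\|A\|_*-A(1)$ tends to zero as $A\to\sigma$. Hence $A_+\to\sigma$. Every $p$ with $1\pm p\in\pos$ satisfies
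\begin{equation}\label{symgap}
\|A\|_*-A(p)=A_+(1-p)+A_-(1+p).
\end{equation}
For an optimal $p$ both terms vanish. So $\max_\sphs(1-p)=2$ and $A_+\in\partial\mc$. If the ball is small enough, Theorem \ref{open} shows that $A_+\in\Omega$ and that $1-p$ is a positive multiple of the corresponding Study form. The multiple is fixed by its maximum, so the optimal $p$ is unique.

Now (2) follows from Lemma \ref{bad} and Proposition \ref{sdp} as before, with $\nu(\bm x)=\delta_{\bm x}$. For (1), it again suffices to consider $p'$ close to $p$ with $1\pm p'\in\Sigma_k$. By \eqref{growth} and Proposition \ref{gap}(1), we have $A_+(1-p')\geq ck^{-4}$, and \eqref{symgap} finishes the proof.
\end{proof}

\subsection{Separable States}

\begin{proof}[Proof of Theorem \ref{states}]
The identity matrix is interior to $\mc$. So $r$ is continuous, and $\sigma_\rho=\rho+r(\rho)I$ lies in $\partial\mc$. Let $\mathcal V$ be the set of positive definite states $\rho$ with $r(\rho)>0$ and $\sigma_\rho\in\Omega$. It is open by Theorem \ref{open}. It contains the normalization of $\sigma-tI$ for $\sigma\in\Omega$ and small $t>0$, so it is nonempty.

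Let $\rho\in\mathcal V$, with $\sigma_\rho\in\operatorname{relint}F(Q)$. Conic duality gives
\begin{equation}\label{dpsgap}
r(\rho)-r_k(\rho)=\min\{\sigma_\rho(q)\mid q\in\DPS_k^*,\ I(q)=1\},
\end{equation}
where $I$ is viewed as an element of $L^*$. The forms $q\in\pos$ with $I(q)=1$ make up a compact set that does not contain zero. For $q\in\DPS_k^*$, the squares in Theorem \ref{dps} are squares of forms of bidegree $(1,k)$. So Proposition \ref{gap}(2) gives the lower bound in (1). The upper bound follows by inserting a multiple of $Q+bk^{-2}$ in \eqref{dpsgap}.

For (2), apply Proposition \ref{sdp} with $\mathcal B=\mc$, $\nu(\bm x)=\delta_{\bm x}$, $b=\sigma_\rho$ and $\ell(\tau)=\tau(Q)$. Its hypotheses hold by Theorem \ref{open} and Lemma \ref{bad}, because an affine function supporting a cone is linear. Local unitaries fix $I$ and preserve $r$. So there are states $g\rho$ arbitrarily close to $\rho$ with $r_D(g\rho)<r(g\rho)$. Hence the semialgebraic set on which $r_D=r$ has no interior point in $\mathcal V$.
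\end{proof}

\begin{rmk}
The DPS hierarchy already fails to have finite convergence on an open set when $n_1=n_2=4$, although we claim no rate there. Suppose $Q\in\DPS_k^*$. By Theorem \ref{dps} and Lemma \ref{study}(1), we have $\|\bm x_2\|^{2k-2}\det M\in\mathcal I^2$. At a complex matrix of rank one, the determinant vanishes to order exactly three, while $\mathcal I^2$ vanishes to order at least four. So $\|\bm x_2\|^2$ vanishes on all such matrices. In terms of the last two columns $v,v'$ of $M$, it equals $v'^TJPv$, where $P=(\varphi_2\varphi_2^*)^{-1}$. Thus $JP$ is skew-symmetric.

Choose $\varphi_2$ for which $JP$ is not skew-symmetric. This persists under small perturbations. By the proof of Theorem \ref{open}, the relative interiors of the corresponding faces cover an open subset of $\partial\mc$. By \eqref{dpsgap}, we have $r_k(\rho)<r(\rho)$ for all $k$ whenever $\sigma_\rho$ lies in this subset.
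\end{rmk}

\section{Objectives of Higher Degree}\label{higher}

We now prove Theorem \ref{positive}, for which Assumption \ref{size} is not needed. Generic smoothness of a semialgebraic value function is a known source of quadratic growth, see \cite{BDL}. Here we differentiate with respect to both the objective and the moments.

Let $\mathcal A$ be the algebra of invariant polynomial functions on $\sphs$. It is generated by $L_{\bm1}$. It is also the algebra of polynomial functions on
\[
X=\{(\bm x_1\bm x_1^*,\dots,\bm x_m\bm x_m^*)\mid\bm x\in\sphs\},
\]
the quotient of $\sphs$ by phases. This is a product of projective spaces, embedded as a compact, irreducible and nonsingular real algebraic set.

\begin{proof}[Proof of Theorem \ref{positive}]
On $L_{\bm e}\times\mc$, the infimum in \eqref{GMP} is attained. The function $V$ is convex and positively homogeneous in $y$, and it is semialgebraic by Carath\'eodory's theorem. Outside a hypersurface in $L_{\bm e}\times\inte\mc$, it is smooth and its Hessian $\nabla_y^2V$ has locally constant rank. On this set, put
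\[
p(f,y)=\nabla_yV(f,y)\in L,\qquad q(f,y)=f-p(f,y).
\]
Convexity and homogeneity give $y(p)=V(f,y)$ and $p(\bm x)\leq V(f,\delta_{\bm x})\leq f(\bm x)$. So $q(f,y)\geq0$, and every optimal measure is supported on its zero set. Fix $(f,y)$, write $q=q(f,y)$, and let $Z\subset X$ be the zero set of $q$. Consider the ideal
\[
\mathcal J=\{h\in\mathcal A\mid h^2\leq bq\text{ on $X$ for some }b>0\}.
\]
We show that $\mathcal J$ is the vanishing ideal of $Z$ and that $\mathcal A=L+\mathcal J$.

Every directional derivative $h$ of $q(\cdot,\cdot)$ at $(f,y)$ lies in $\mathcal J$. Indeed, there is $b>0$ with $q+th+bt^2\geq0$ on $X$ for all small $|t|$. After increasing $b$, we may take $t=-h(x)/(2b)$ at each $x\in X$, which gives $h^2\leq4bq$.

Differentiating with respect to $f$ shows that $L_{\bm e}\subset L+\mathcal J$. Since $e_i>d_i$ for all $i$, the space $L_{\bm e}$ contains the products of elements of $L_{\bm1}$ and $L$, as functions on $\sphs$. So $L+\mathcal J$ is stable under multiplication by $L_{\bm1}$. It contains $1$, and therefore
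\begin{equation}\label{split}
\mathcal A=L+\mathcal J.
\end{equation}

Differentiating with respect to $y$ shows that the image of $\nabla_y^2V:L^*\to L$ lies in $\mathcal J$. By the constant rank theorem, the kernel of this map is the tangent space at $y$ of the level set $\{y'\mid p(f,y')=p(f,y)\}$. Every $y'$ in this level set has a representing measure on $Z$. So an element of $L$ that vanishes on $Z$ annihilates the kernel. By symmetry of the Hessian, it belongs to the image, and hence to $\mathcal J$. Together with \eqref{split}, this shows that $\mathcal J$ is the vanishing ideal of $Z$.

By \eqref{split}, the set $Z$ has at most $\dim L$ points, and a measure on $Z$ is determined by its values on $L$. This proves the claim about the optimal measure $\mu$. Let $h_1,\dots,h_l$ generate $\mathcal J$. Their differentials span the cotangent space of $X$ at each point of $Z$. For small $c>0$, we have
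\[
q-c\sum_jh_j^2\geq c\sum_jh_j^2.
\]
The left hand side thus has zero set $Z$ and positive definite Hessians there. By Theorem \ref{hessian}, it is a sum of squares in $\mathcal A$. Hence $f-p=q\in\Sigma_k$ for large $k$, which gives finite convergence.

Finally, let $\Lambda$ be an optimizer at a large order $k$. Then $\Lambda(q)=0$, so $\Lambda(h_j^2)=0$ for all $j$. By the Cauchy--Schwarz inequality, $\Lambda(ah_j)=0$ whenever $\deg a\leq k$. Use \eqref{split} to write each element of a basis of the invariant polynomials of a given degree as $p'+\sum_ja_jh_j$, with $p'\in L$. For large $k$, both $\Lambda$ and $\mu$ take the value $y(p')$ on it.
\end{proof}

In particular, the moment matrices in the coordinates of $X$ eventually have a flat truncation, so the optimal decomposition can be extracted.

\section{Further Work}\label{further}

Three questions remain open.

For tensors without symmetry, our construction needs one long factor. We do not know whether the moment-SOS hierarchy computes the nuclear norm of a generic $n\times n\times n$ tensor in finitely many steps for all $n$. The same question is open for symmetric tensors of odd order.

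We do not claim that our dimension bounds are minimal. It would be interesting to know whether the DPS hierarchy has finite convergence for a generic state of two qutrits.

Finally, Theorem \ref{main} shows that finite convergence fails with positive probability for Gaussian tensors in the stated formats. It does not say whether this probability tends to zero as the dimensions grow.

\end{document}
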